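# Nearly Optimal Projective Clustering Coresets from Line Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a set of $n$ weighted points in $\mathbb R^d$. An $\varepsilon$-coreset for projective clustering is a reweighted subset of $P$ that preserves, within a factor $1\pm\varepsilon$, the sum of squared distances to every $k$ linear subspaces of dimension $j$. Suppose that $m$ lines through the origin fit $P$ at $\eta$ times the optimal projective clustering cost. Statman, Rozenberg and Feldman gave a coreset of size $O(m\log n)$ when $\eta=O(\varepsilon^2)$. We reduce this size to $O(m)$ and remove the restriction on $\eta$. For every $\eta>0$ we construct a coreset of size $\tilde O(m+\Phi)$, where

$$\Phi=\frac{kj\eta}{\varepsilon^2}\min\Big\{\frac1{\varepsilon^2},\ 1+\frac mj,\ kj+\frac1\eta,\ 1+\sqrt{\frac m{j\eta}}\Big\}.$$

The size is independent of $n$ and $d$, and the construction takes $O(ndm)$ time. We also prove matching lower bounds, up to logarithmic factors, when $m\ge4kj$, the parameters $k,j$ are at least logarithmic, and $\eta$ lies outside a polylogarithmic window around $\varepsilon^2$.

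## 1 Introduction

**Projective clustering.** The input is a weighted set $P\subset\mathbb R^d$. The task is to choose $k$ linear subspaces of dimension $j$ that minimize the sum of squared distances from each point to its nearest subspace. We denote the minimum by $\mathrm{opt}(P,k,j)$. The case $k=1$ is solved by the SVD. The case $j=1$, line clustering, is a close relative of $k$-means.

**Coresets for SVD and $k$-means.** A coreset replaces the input by a few weighted points on which every candidate solution has nearly the same cost. For one subspace, $O(j/\varepsilon^2)$ input points suffice [8]. For Euclidean $k$-means the optimal size is $\tilde\Theta(\min\{k\varepsilon^{-4},k^{3/2}\varepsilon^{-2}\})$. See [9] for the upper bound and [13, 14] for the lower bound. Throughout, tildes hide logarithmic factors that depend on neither $n$ nor $d$.

**Coresets for projective clustering.** With several subspaces, some assumption on the data is needed, as Har-Peled showed for the maximum distance [12]. One line of work assumes bounded integer coordinates and obtains sizes exponential in $kj$ [11, 19, 20]. Another keeps the projections of all $n$ points along with a small sample [10].

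**Coresets from lines.** Statman, Rozenberg and Feldman [1] instead measure an instance by how well lines fit it. Suppose that

$$\mathrm{opt}(P,m,1)\le\eta\cdot\mathrm{opt}(P,k,j).\tag{1}$$

Their main theorem, in which $\eta$ is written $\varepsilon\alpha$, gives $O(m\log n)$ points in $O(ndm\log n)$ time. The error is $(1/\psi+2\psi)\eta+2\psi$ for any $\psi\in(0,1)$. This is at least $\sqrt{8\eta}$, so error $\varepsilon$ requires $\eta\le\varepsilon^2/8$.

This requirement can be severe. For $n\ge2kj$ orthonormal vectors it forces $m\ge(1-\varepsilon^2/8)n$, although (1) holds with $m=1$ and $\eta=2$.

For larger $\eta$, the usual $k$-means argument bounds the total sensitivity by $O(m+\eta)$. Sensitivity sampling [6, 10] then gives $\tilde O((m+\eta)djk/\varepsilon^2)$ points.

### 1.1 Our contribution

We determine the coreset size that (1) allows. For the rest of the paper let

$$\Gamma=\min\Big\{\frac1{\varepsilon^2},\ 1+\frac mj,\ kj+\frac1\eta,\ 1+\sqrt{\frac m{j\eta}}\Big\},\qquad \Phi=\frac{kj\eta}{\varepsilon^2}\,\Gamma.\tag{2}$$

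Our results are as follows.

1. If $\eta$ is at most a small constant times $\varepsilon^2$, there is an $\varepsilon$-coreset of size $O(m)$, computable in $O(ndm)$ time. This removes the factor $\log n$ from both bounds of [1]; see Theorem 11(i).
2. For every $\eta$ there is an $\varepsilon$-coreset of size $\tilde O(m+\Phi)$, computable in the same time; see Theorem 11(ii). In particular, $\tilde O(m+kj\eta/\varepsilon^4)$ points suffice. Since $\eta\Gamma\le2(m+\eta)$, the bound improves on the sensitivity bound above by a factor of at least $d$, up to logarithms.
3. For $m\ge4kj$ and at least logarithmic $k,j$, the first bound is optimal. The second is optimal up to logarithmic factors once $\eta/\varepsilon^2$ exceeds a polylogarithm; see Theorem 15.

Thus all four terms of (2) are necessary. There is also a threshold at $\eta\approx\varepsilon^2$: across a polylogarithmic window, the optimal size jumps from $\Theta(m)$ to $\tilde\Theta(m+k\min\{m,j/\varepsilon^2\})$. We do not claim optimality inside that window, for smaller $k$ or $j$, or for $m<4kj$.

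The algorithm seeds lines as in [1] and then draws the two-point summaries of Hu, Huang, Li and Xu [13]. Its analysis uses chaining with centering and a near/far split, as developed for $k$-means [5, 9, 14]. The main step is Lemma 9(c). It shows that the *change* in the distance to a $j$-subspace under a bounded displacement has complexity $\tilde O(j)$, however long the displaced vectors are. The closest earlier estimates are the nets of [7] for points in the unit ball, and the decomposition of the distance to one subspace into scalar terms in [16].

The lower bound builds on the separated copies of [14], the parity tests of [13], and the encoding of bits in weights of [15]. The additional difficulty is to use all $kj$ dimensions of a query on one copy while fitting the other copies exactly.

## 2 $m$-line Clustering

This section partitions the input around $2m$ lines and shows how to summarize each part by two points.

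**Definition 1 (cost and opt).** Let $P\subset\mathbb R^d\setminus\{0\}$ be a set of $n$ points with weights $w:P\to(0,\infty)$. Let $\mathbb S(j)$ be the set of linear subspaces of dimension at most $j$. For $S\in\mathbb S(j)$, let $Q_S$ be the orthogonal projection onto $S^\perp$. A *query* is a $k$-tuple $\mathcal S$ of members of $\mathbb S(j)$. We define

$$\mathrm{dist}(p,\mathcal S)=\min_{S\in\mathcal S}\|Q_Sp\|,\qquad \mathrm{cost}(P,w,\mathcal S)=\sum_{p\in P}w(p)\,\mathrm{dist}^2(p,\mathcal S).$$

The minimum cost of a query is $\mathrm{opt}(P,k,j)$.

Our lower bounds also hold for $k$ distinct subspaces of dimension exactly $j$, since the queries they use can be completed with unused coordinates.

**Definition 2.** The weighted set $P$ is *$(m,\eta)$-clustered* if it satisfies (1).

Replacing $p$ by $\pm p/\|p\|$ and $w(p)$ by $w(p)\|p\|^2$ changes no cost, and can be undone on the output. In Sections 2 and 3 we therefore assume that $P$ is a multiset of unit vectors.

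**Algorithm 1: Line-Seeding$(P,w,m)$**

1. Pick $c_1\in P$ with probability proportional to its weight.
2. Pick each further center with probability proportional to $w(p)\min_a(1-\langle p,c_a\rangle^2)$. Stop after $2m$ centers, or earlier if all these values vanish.
3. Put each $p$ in the cluster $P_a$ of its nearest line $\mathbb Rc_a$. Change its sign if needed so that $\langle p,c_a\rangle\ge0$.
4. Return the centers, the clusters, and the numbers
$$W_a=\sum_{p\in P_a}w(p),\qquad R_a=\sum_{p\in P_a}w(p)\|p-c_a\|^2,\qquad R=\sum_aR_a.$$

**Lemma 3.** Algorithm 1 takes $O(ndm)$ time. With probability at least $0.95$, $R\le840\,\mathrm{opt}(P,m,1)$.

*Proof.* For unit vectors $p,c$ we have
$$\mathrm{dist}^2(p,\mathbb Rc)=1-\langle p,c\rangle^2=\tfrac12\|pp^T-cc^T\|_F^2.$$
So Algorithm 1 is $k$-means++ on the points $pp^T/\sqrt2$, whose optimal $m$-means cost is at most $\mathrm{opt}(P,m,1)$.

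With $2m$ centers, the expected cost of $k$-means++ is at most $8(1+\frac{1+\sqrt5}2)<21$ times the optimal $m$-means cost. This is [21, Corollary 1], and for $m=1$ it follows from [3, Lemma 3.1]. The statement extends to weights by duplication and continuity.

Since $\|p-c\|^2\le2(1-\langle p,c\rangle^2)$ when $\langle p,c\rangle\ge0$, we get $\mathbb ER\le42\,\mathrm{opt}(P,m,1)$. Markov's inequality gives the claim. Each center takes $O(nd)$ time. ∎

**Lemma 4 (two-point summaries; cf. Lemma 4.2 of [13]).** For each cluster there is a random probability distribution $\vartheta$ on at most two points of $P_a$ such that $\mathbb E\vartheta(p)=w(p)/W_a$ for all $p\in P_a$ and, in every outcome,
$$\sum_p\vartheta(p)\|p-c_a\|^2=R_a/W_a.$$
After linear preprocessing, it can be drawn in constant time.

*Proof.* Let $\pi(p)=w(p)/W_a$ and $\zeta(p)=\|p-c_a\|^2-R_a/W_a$, so $\sum\pi\zeta=0$. If $\zeta\equiv0$, draw one point from $\pi$.

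Otherwise let $z=\sum_{\zeta>0}\pi\zeta=\sum_{\zeta\le0}\pi|\zeta|$. Draw a pair with $\zeta(p)\le0<\zeta(p')$ with probability $\pi(p)\pi(p')(\zeta(p')-\zeta(p))/z$. These probabilities sum to one. Set
$$\vartheta(p)=\frac{\zeta(p')}{\zeta(p')-\zeta(p)},\qquad\vartheta(p')=\frac{-\zeta(p)}{\zeta(p')-\zeta(p)}.$$
Then $\sum\vartheta\zeta=0$. Summing over the other member of the pair gives $\mathbb E\vartheta=\pi$. The law of the pair is a mixture of two product distributions, so it can be sampled with alias tables. ∎

## 3 Coresets for $k$ $j$-subspaces

We first count the distance patterns that one subspace can produce on a list of vectors. We then use these counts to prove Theorem 11.

**Definition 5.** A family $\mathcal F$ of real functions *$\delta$-shatters* a set $I$ if there are thresholds $t_i$ with the following property. For every $\xi\in\{\pm1\}^I$, some $f\in\mathcal F$ satisfies $\xi_i(f(i)-t_i)\ge\delta$ for all $i\in I$.

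**Lemma 6 (known results).**

(i) [2, Theorem 12.8] Let $\mathcal F$ map an $M$-element set to $[-1,1]$, and let $\delta\in(0,1]$ and $h\ge1$. Suppose that no set of more than $h$ elements is $(\delta/8)$-shattered. Then $\mathcal F$ splits into $\exp(O(h\log^2(4M/\delta)))$ classes, on each of which every coordinate varies by at most $\delta$.

(ii) [18, Lemma 5] For independent uniform signs $\xi_i$, $1$-Lipschitz functions $\phi_i:\mathbb R\to\mathbb R$, and real functions $g_0,g_1,\dots$,
$$\mathbb E\sup_v\Big[g_0(v)+\sum_{i\ge1}\xi_i\phi_i(g_i(v))\Big]\le\mathbb E\sup_v\Big[g_0(v)+\sum_{i\ge1}\xi_ig_i(v)\Big].$$

(iii) [17, Theorem 6.2.1] Any $s$ real polynomials of degree at most two in $v$ variables have at most $(100s)^v$ sign patterns.

**Lemma 7.** Let $p_1,\dots,p_M\in\mathbb R^d$ be arbitrary, let $\|r_1\|,\dots,\|r_M\|\le1$, and let $\delta\in(0,1]$. Neither of the following families $\delta$-shatters more than $50j/\delta^2$ indices:
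$$\mathcal F_1=\{i\mapsto\min(1,\|Q_Sp_i\|):S\in\mathbb S(j)\},$$
$$\mathcal F_2=\{i\mapsto\langle Q_Sp_i,r_i\rangle:S\in\mathbb S(j),\ \max\nolimits_i\|Q_Sp_i\|\le1\}.$$

*Proof.* It suffices to consider a shattered set $I$ of size $2h$ with $h\ge2j$, and to show that $h\le24j/\delta^2$.

For $\mathcal F_1$ every threshold is at most $1-\delta$. Hence the shattering inequalities also hold for the untruncated distances, and a negative sign at $i$ forces $\|Q_Sp_i\|\le1$. For $\mathcal F_2$ the last inequality holds by definition.

Let $S_0$ realize the all-negative pattern. Write $p_i=a_i+z_i$ with $a_i\in S_0$ and $\|z_i\|\le1$.

We express half of the $a_i$ through the other half by a standard maximum-determinant argument; cf. [4]. Work in the span of the $a_i$, of dimension $\varrho\le j$. Choose $B\subset I$ of size $h$ that maximizes the determinant of $A=\sum_{b\in B}a_ba_b^T$. For $i\in I\setminus B$ and $A'=A+a_ia_i^T$, the matrix determinant lemma and maximality give
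$$(h+1-\varrho)\det A'=\sum_{b\in B\cup\{i\}}\det(A'-a_ba_b^T)\le(h+1)\det A.$$
Since $\det A'=(1+a_i^TA^{-1}a_i)\det A$, we get $a_i^TA^{-1}a_i\le\varrho/(h+1-\varrho)\le2j/h$. With $\alpha_{ib}=a_b^TA^{-1}a_i$, or $\alpha_{ib}=0$ if $\varrho=0$, it follows that
$$a_i=\sum_{b\in B}\alpha_{ib}a_b,\qquad\|\alpha_i\|^2\le2j/h.$$

For $\xi\in\{\pm1\}^{I\setminus B}$, let $S$ realize $\xi$ on $I\setminus B$ and negative signs on $B$. Then $\|Q_Sa_b\|\le2$ for $b\in B$. Define vectors $y_i$, which do not depend on $\xi$, and a matrix $T_\xi$ by
$$y_i=\big(\sqrt{h/j}\,\alpha_i,\ z_i\big),\qquad T_\xi=\big[\sqrt{j/h}\,(Q_Sa_b)_{b\in B}\ \big|\ Q_S-\mathrm{Id}\big].$$
For $i\in I\setminus B$ we have
$$Q_Sp_i=z_i+T_\xi y_i,\qquad\|y_i\|^2\le3,\qquad\|T_\xi\|_F^2\le5j.\tag{3}$$

Now average the shattering inequalities over uniform $\xi$. For $\mathcal F_2$ this gives
$$\delta h\le\mathbb E\Big\langle T_\xi,\sum_i\xi_ir_iy_i^T\Big\rangle\le\sqrt{15jh},$$
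where the last step holds by (3) and Cauchy–Schwarz.

For $\mathcal F_1$, let $g$ be an independent standard Gaussian vector. We use $\mathbb E|\langle g,x\rangle|=\sqrt{2/\pi}\|x\|$ and $\mathbb E\|T_\xi^Tg\|^2\le5j$. For every $\beta>0$,
$$\begin{aligned}\sqrt{2/\pi}\,\delta h&\le\mathbb E\sum_i\xi_i\big|\langle g,z_i\rangle+\langle T_\xi^Tg,y_i\rangle\big|\\&\le5j\beta+\mathbb E\sup_v\Big[\sum_i\xi_i|\langle g,z_i\rangle+\langle v,y_i\rangle|-\beta\|v\|^2\Big]\\&\le5j\beta+\frac{\mathbb E\|\sum_i\xi_iy_i\|^2}{4\beta}\le5j\beta+\frac{3h}{4\beta},\end{aligned}$$
where the third inequality holds by Lemma 6(ii) for each fixed $g$. The best $\beta$ gives $\sqrt{15jh}$. In both cases $h\le24j/\delta^2$. ∎

**Definition 8.** Let $X$ be a list of vectors. Consider partitions of $\mathbb S(j)$ in which $\min(U,\|Q_Sx\|)$ varies by at most $\delta$ on each class, for every $x\in X$. We denote by $H(X,U,\delta)$ the logarithm of the least number of classes in such a partition.

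The quantity $H$ is nondecreasing in $U$ and subadditive in $X$.

**Lemma 9.** Let $X$ consist of $M$ vectors, let $0<\delta\le U$, and let $\ell=\log(4MU/\delta)$.

(a) $H(X,U,\delta)=O(j(U/\delta)^2\ell^2)$.

(b) If $X$ lies on $v$ lines through the origin, then $H(X,U,\delta)=O(v\ell)$. If $X$ lies in a subspace of dimension $v$, then $H(X,U,\delta)=O(jv\ell)$.

(c) Let $\delta\le\Sigma\le U$. If $X'$ is obtained by moving each vector of $X$ a distance of at most $\Sigma$, then
$$H(X',U,2\delta)\le H(X,3U,\delta)+O(j(\Sigma/\delta)^2\ell^3).$$

*Proof.* (a) Scale by $1/U$ and apply Lemmas 7 and 6(i).

(b) On one line $\mathbb Rc$, all the distances are nondecreasing functions of the single number $\|Q_Sc\|$. Their truncations cross a multiple of $\delta$ only $O(MU/\delta)$ times in total.

On a subspace of dimension $v$ we can write $\|Q_Sx\|^2=\|x\|^2-\|Wx\|^2$, with a $j\times v$ matrix $W$ that depends on $S$. Apply Lemma 6(iii) to the polynomials $W\mapsto\|x\|^2-\|Wx\|^2-(t\delta)^2$, for $x\in X$ and integers $0\le t\le\lceil U/\delta\rceil$.

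(c) Scale so that $\Sigma=1$. Write $X=(b_i)$ and $X'=(b_i+r_i)$, and let
$$\Delta_i(S)=\|Q_S(b_i+r_i)\|-\|Q_Sb_i\|\in[-1,1].$$
Let $\delta_0$ be a sufficiently small constant multiple of $\delta$. For each power of two $D\in[1,16U]$, apply (a) with truncation $D$ and accuracy $\delta_0D$ to all the vectors $b_i$, $r_i$ and $b_i+r_i$. The common refinement has $\exp(O(j\ell^3/\delta^2))$ classes.

Fix a class. Call $i$ *relevant* if $\|Q_{S_i}b_i\|<2U$ for some $S_i$ in the class, and then put $D_i=\max(1,\|Q_{S_i}b_i\|)$. The distances of $b_i$, $r_i$ and $b_i+r_i$ to $S_i$ are at most $2D_i$. Using the scale $D\in[4D_i,8D_i)$, we see that these three distances vary by at most $8\delta_0D_i$ on the class. In particular, $\|Q_Sb_i\|\le2D_i$ throughout the class.

We may therefore apply Lemmas 7 and 6(i) to $\mathcal F_2$, with $p_i=b_i/(2D_i)$ for the relevant $i$. This splits the class into $\exp(O(j\ell^2/\delta^2))$ subclasses on which $\langle Q_Sb_i,r_i\rangle$ varies by at most $2\delta_0D_i$.

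On each subclass, $\Delta_i$ varies by $O(\delta_0)$ for every relevant $i$. If $D_i=1$ this is immediate. Otherwise write
$$\Delta_i(S)=\frac{2\langle Q_Sb_i,r_i\rangle+\|Q_Sr_i\|^2}{\|Q_S(b_i+r_i)\|+\|Q_Sb_i\|}.$$
The numerator and denominator vary by $O(\delta_0D_i)$, the denominator is at least $D_i/2$, and $|\Delta_i|\le1$. This proves the assertion. Choose $\delta_0$ so that the variation is at most $\delta$.

Finally, intersect with a partition that attains $H(X,3U,\delta)$. Consider a resulting class and an index $i$. If $\|Q_Sb_i\|\ge2U$ throughout the class, the truncated distance of $b_i+r_i$ is constantly $U$. Otherwise $i$ is relevant and $\|Q_Sb_i\|$ itself varies by at most $\delta$. Then $\|Q_S(b_i+r_i)\|$ varies by at most $2\delta$. ∎

**Definition 10 (coreset).** A subset $C\subseteq P$ with weights $w':C\to[0,\infty)$ is an *$\varepsilon$-coreset* if for every query $\mathcal S$,
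$$|\mathrm{cost}(C,w',\mathcal S)-\mathrm{cost}(P,w,\mathcal S)|\le\varepsilon\,\mathrm{cost}(P,w,\mathcal S).$$

**Algorithm 2: Subspace-Coreset$(P,w,k,j,m,N)$**

1. Run Line-Seeding$(P,w,m)$.
2. By an SVD, find a subspace $V$ of dimension at most $kj$ that minimizes $Y=\sum_aY_a$, where $Y_a=W_a\,\mathrm{dist}^2(c_a,V)$.
3. Set $N_a=\lceil N\max\{1/(2m),\,R_a/R,\,Y_a/Y\}\rceil$, with $0/0=0$.
4. Independently draw $N_a$ summaries from each cluster $P_a$; see Lemma 4. A summary $\vartheta$ adds $(W_a/N_a)\vartheta(p)$ to the weight $w'(p)$, which is initially zero.
5. Return $w'$ and its support $C$.

**Theorem 11 (coreset for projective clustering).** There is an absolute constant $c_0$ such that the following holds. Let $k,j,m,N\ge1$ be integers, let $\eta>0$ and $\varepsilon\in(0,1/2)$, and let $P$ be $(m,\eta)$-clustered. Algorithm 2 returns at most $6N+4m$ points in $O(ndm+N)$ time. They form an $\varepsilon$-coreset with probability at least $0.9$ if either

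(i) $\eta\le\varepsilon^2/c_0$, or

(ii) $N\ge c_0\Phi L_0^7$, where $L_0=\log((N+m)/\varepsilon)$.

Hence $O(m)$ points suffice in case (i), and $O\big(m+\Phi\log^7((m+\Phi)/\varepsilon)\big)$ points suffice for every $\eta$.

If $N>n$ we may return $P$ itself, so the time is $O(ndm)$. The algorithm needs no approximate solution of the projective clustering problem. An upper bound on $\eta$ is needed only to choose $N$ for a prescribed error.

*Proof.* There are $M=\sum_aN_a\le3N+2m$ summaries, which gives the size. The SVD is applied to at most $\min(2m,n)$ vectors, so it takes $O(ndm)$ time.

Fix an outcome of the seeding with $R\le840\eta\,\mathrm{opt}(P,k,j)$; see Lemma 3. If $R=0$, every point equals its center and the output is exact. Otherwise scale the weights so that $R=N$.

**Step 1: expensive queries.** Let summary $s$ come from $P_a$ and put masses $\vartheta,\vartheta'$ on the points $p,p'$, possibly with $\vartheta'=0$. With $\omega=W_a/N_a$, define its *sample vectors* and *anchors* by
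$$x_s=\sqrt{\omega\vartheta}\,p,\quad x_s'=\sqrt{\omega\vartheta'}\,p',\qquad b_s=\sqrt{\omega\vartheta}\,c_a,\quad b'_s=\sqrt{\omega\vartheta'}\,c_a.$$
By Lemma 4,
$$\|x_s-b_s\|^2+\|x'_s-b'_s\|^2=R_a/N_a\le1.\tag{4}$$

For a query $\mathcal S$, define $F_s,E_s\ge0$ by
$$F_s^2=\mathrm{dist}^2(x_s,\mathcal S)+\mathrm{dist}^2(x_s',\mathcal S),\qquad E_s^2=\mathrm{dist}^2(b_s,\mathcal S)+\mathrm{dist}^2(b'_s,\mathcal S).$$
The value $E_s^2=\omega\,\mathrm{dist}^2(c_a,\mathcal S)$ is not random. The cost of $\mathcal S$ on the output is $\hat\tau=\sum_sF_s^2$, and its cost on $P$ is $\tau=\mathbb E\hat\tau$.

Distance to $\mathcal S$ is $1$-Lipschitz, so (4) gives
$$|F_s-E_s|\le1,\qquad\sum_s(F_s-E_s)^2\le N.\tag{5}$$
Thus $\sqrt{\hat\tau}$ is within $\sqrt N$ of $(\sum_sE_s^2)^{1/2}$ in every outcome. The same is then true of $\sqrt\tau$. Hence
$$|\sqrt{\hat\tau}-\sqrt\tau|\le2\sqrt N,\qquad\sum_sE_s^2\le2\tau+2N.\tag{6}$$

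If $\tau\ge25N/\varepsilon^2$, then (6) yields $|\hat\tau-\tau|\le\varepsilon\tau$. Every query has $\tau\ge N/(840\eta)$, so this proves (i).

Assume (ii). Then $\eta/\varepsilon^2\le N$, so the remaining costs lie in $O(L_0)$ intervals $[T/2,T]$ with
$$N/(840\eta)\le T\le50N/\varepsilon^2.$$
Fix such a $T$. Let $\mathcal Q$ be the set of queries with $\tau\le T$, which we may assume is nonempty. Put
$$t=\eta T/N\ge1/840,\qquad K=kj\Gamma t=\varepsilon^2T\Phi/N.$$

**Step 2: centering and truncation.** Let $U=32/\varepsilon$ and $G_s=\max(E_s-1,0)$. By (5), $0\le F_s-G_s\le2$. Define
$$h_s=\min(F_s,U)^2-\min(G_s,U)^2,\qquad Z=\sup_{\mathcal S\in\mathcal Q}\Big|\sum_s(h_s-\mathbb Eh_s)\Big|.$$
Then $0\le h_s\le4F_s$. The remainder $F_s^2-G_s^2-h_s$ lies in $[0,4F_s]$ and vanishes unless $F_s>U$, so it is at most $4F_s^2/U$. Since $G_s$ is not random, every query in $\mathcal Q$ satisfies
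$$|\hat\tau-\tau|\le Z+\frac\varepsilon8\max(\hat\tau,\tau).\tag{7}$$

In particular, $\hat\tau\le\hat T:=2(T+Z)$ on $\mathcal Q$. Also, if $Z\le\varepsilon T/8$, then (7) gives $|\hat\tau-\tau|\le\varepsilon\tau$ whenever $\tau\in[T/2,T]$. It remains to bound $Z$.

**Step 3: counting queries.** Fix the outcome of the sampling and $\delta\in[1/(2M),1]$. Let $X_0$ be the list of anchors, and let $X$ be the list of all anchors and sample vectors. We claim that $\mathcal Q$ splits into
$$\exp\big(O(KL_0^3/\delta^2)\big)\tag{8}$$
classes on which $\min(2U,\mathrm{dist}(x,\mathcal S))$ varies by $O(\delta)$ for every $x\in X$.

A partition of $\mathbb S(j)$ induces a partition of $k$-tuples. This multiplies the logarithm of the number of classes by $k$, and taking the minimum over a tuple does not increase the variation. By (4) and Lemma 9(c),
$$H(X,2U,2\delta)\le2H(X_0,6U,\delta)+O(jL_0^3/\delta^2).\tag{9}$$
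The same holds for the vectors of any subset of the clusters. We consider the four possible values of $\Gamma$.

*Case $\Gamma=\varepsilon^{-2}$.* Apply Lemma 9(a) to $X$.

*Case $\Gamma=1+m/j$.* The anchors lie on at most $2m$ lines. Apply Lemma 9(b) and (9).

*Case $\Gamma=kj+1/\eta$.* A query in $\mathcal Q$ spans at most $kj$ dimensions. So $Y\le\sum_sE_s^2\le2T+2N$, by the choice of $V$ and (6). The squared distance from $V$ of an anchor of $P_a$ is at most
$$Y_a/N_a\le Y/N\le\Sigma^2:=2+2t/\eta,$$
and $\Sigma^2\le102/\varepsilon^2\le U^2$. Apply Lemma 9(b) to the projections of the anchors on $V$, and then Lemma 9(c). This gives
$$H(X_0,6U,\delta)=O\big(j(kj+\Sigma^2)L_0^3/\delta^2\big).$$
Since $kj+\Sigma^2=O(\Gamma t)$, the claim follows from (9).

*Case $\Gamma=1+\sqrt{m/(j\eta)}$.* Call a cluster *far* from $\mathcal S$ if its summaries have $G_s>\sqrt\Gamma$. We have $\sum_sG_s^2\le\mathbb E\hat\tau\le T$ and $N_a\ge N/(2m)$. So the number of far clusters is at most
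$$\frac{2mT}{N\Gamma}=\frac{2mt}{\eta\Gamma}\le\mu:=2j\Gamma t.$$
First split $\mathcal Q$ by the set of far clusters, into at most $(2m+1)^\mu$ parts. Within a part, Lemma 9(b) and (9) handle the far clusters with $\exp(O(k(\mu+j)L_0^3/\delta^2))$ classes. The vectors of all other clusters are within $\sqrt\Gamma+2\le3\sqrt\Gamma$ of the query. Lemma 9(a), with truncation $3\sqrt\Gamma$, handles them with $\exp(O(kj\Gamma L_0^2/\delta^2))$ classes. This proves (8).

**Step 4: chaining.** Keep the sample fixed. The vector $h=(h_s)$ of a query in $\mathcal Q$ has norm at most $4\sqrt{\hat T}$. On a class of (8), both $\min(F_s,U)$ and $\min(G_s,U)$ vary by $O(\delta)$, and both are at most $F_s$. Hence the vectors $h$ of two queries in one class are at distance $O(\delta\sqrt{\hat T})$.

Choose class representatives for $\delta=2^{-i}$, where $0\le i\le\lceil\log_2M\rceil$. Write $h$ as a telescoping sum along its representatives, starting from $0$. The $i$-th increment has norm $O(2^{-i}\sqrt{\hat T})$ and takes $\exp(O(4^iKL_0^3))$ values. The final remainder has $\ell_1$-norm $O(\sqrt{\hat T})$.

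The expected maximum absolute value of the random-sign sums of $\mathcal N$ vectors of norm at most $\rho$ is at most $\rho\sqrt{2\ln(2\mathcal N)}$. Summing over the $O(L_0)$ levels gives
$$\mathbb E_\xi\sup_{\mathcal Q}\Big|\sum_s\xi_sh_s\Big|=O\Big(\sqrt{KL_0^5\hat T}\Big).$$

The summaries are independent. By symmetrization and Jensen's inequality,
$$\mathbb EZ\le O\Big(\sqrt{KL_0^5(T+\mathbb EZ)}\Big)\le O\Big(\frac{\varepsilon}{\sqrt{c_0}L_0}\Big)(T+\mathbb EZ),$$
where the last step holds because $K\le\varepsilon^2T/(c_0L_0^7)$ by (ii).

For large $c_0$ we obtain $\mathbb EZ=O(\varepsilon T/(\sqrt{c_0}L_0))$. By Markov's inequality and a union bound, with probability at least $0.95$ we have $Z\le\varepsilon T/8$ for all $O(L_0)$ values of $T$. Together with Lemma 3 and Step 2, this proves the theorem. ∎

Every input is $(k,1)$-clustered when $j=1$. In that case Theorem 11 gives $\tilde O(\min\{k\varepsilon^{-4},k^{3/2}\varepsilon^{-2}\})$, in agreement with the known bound for $k$-means.

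## 4 Lower Bounds

In this section we show that the size in Theorem 11 is necessary. We assume throughout that
$$\varepsilon\in(0,1/2),\qquad m\ge4kj,\qquad k,j\ge c_1L,\qquad\text{where }L=\log_2\big(m(2+\eta)/\varepsilon\big),\tag{10}$$
and $c_1$ is a sufficiently large absolute constant. Since $L\ge\log_2(kj)$, we may assume that $L$ exceeds any fixed constant.

**Definition 12 (grouped instance).** Let $X\subset\mathbb R^{d_0}$ be finite, with all norms at most $\Lambda$. Let $\lambda>0$, and let $G=2^\gamma$ for an integer $0\le\gamma\le2L$. For $g\in\{0,1\}^\gamma$ put $v_g=(g,\mathbf 1-g)\in\mathbb R^{2\gamma}$. The *grouped instance* $P\subset\mathbb R^{2\gamma}\times\mathbb R^{d_0}\times\mathbb R^{2kj}$ consists of

- the $G$ *groups* $X_g=\{(\Lambda v_g,x,0):x\in X\}$, with weights to be specified, and
- the $2kj$ *padding points* $(0,0,e_i)$, each of weight $\lambda/(kj)$.

We call $X$ *thin* if it is covered by at most $k/(4L)$ subspaces of dimension at most $j/2$. A *local query* is a nonempty tuple of at most $k/2$ subspaces of $\mathbb R^{d_0}$, each of dimension at most $j/2$.

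**Lemma 13.** (i) If the groups have total cost at most $\eta\lambda$ with respect to at most $m/2$ lines, then $P$ is $(m,\eta)$-clustered.

(ii) Suppose that $G=1$ or that $X$ is thin. For every $g$ and every local query $\mathcal T$ there is a query $\mathcal S(g,\mathcal T)$ that is orthogonal to the padding, covers every group other than $X_g$, and satisfies
$$\mathrm{dist}\big((\Lambda v_g,x,0),\mathcal S(g,\mathcal T)\big)=\mathrm{dist}(x,\mathcal T)\qquad\text{for all }x\in X.$$

*Proof.* (i) A query spans at most $kj$ dimensions, so the squared distances of the padding points to it sum to at least $kj$. Hence $\mathrm{opt}(P,k,j)\ge\lambda$. The padding lies on $2kj\le m/2$ lines, so $\mathrm{opt}(P,m,1)\le\eta\lambda$.

(ii) Take the subspaces $\mathbb R^{2\gamma}\times T\times\{0\}$ for $T\in\mathcal T$. Add the subspaces $\{y:y_i=0\}\times T'\times\{0\}$, for every $i$ in the support of $v_g$ and every $T'$ in the cover of $X$. There are at most $k$ subspaces, each of dimension at most $4L+j/2\le j$.

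For $g'\ne g$, the vector $v_{g'}$ vanishes somewhere on the support of $v_g$, so $X_{g'}$ is covered. The added subspaces are at distance at least $\Lambda\ge\mathrm{dist}(x,\mathcal T)$ from $(\Lambda v_g,x,0)$. ∎

**Lemma 14.** Under (10), there is an $(m,\eta)$-clustered set for which every $\varepsilon$-coreset has $\Omega(m+kj\eta/L^2)$ points.

*Proof.* Let $X$ consist of $h\le h_0:=\lfloor k/(4L)\rfloor\lfloor j/2\rfloor$ orthonormal vectors. Use unit weights on the groups, $\Lambda=1$ and $\lambda=h/8$. The set $X$ is thin. Each of its subsets is covered by a local query orthogonal to the rest of $X$.

Suppose that a coreset omits at least half of a group $X_g$. Apply Lemma 13(ii) to a local query that covers all of $X$, and to one that covers the retained points and is orthogonal to the omitted ones. The two resulting queries have the same cost on the coreset. Their true costs are $h/4$ and at least $3h/4$. This contradicts $\varepsilon<1/2$. So every coreset has more than $Gh/2$ points.

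First take $h=1$ and $G\in(m/4,m/2]$. The groups lie on $G$ lines, so Lemma 13(i) applies, and the bound is $\Omega(m)$. Since $m\ge4kj$, this suffices if $\eta<16L$.

Otherwise take also $h=h_0$ and $G\in(\eta/(32L),\eta/(16L)]$. The total squared norm of the groups is $Gh(\gamma+1)\le2LGh\le\eta\lambda$. So Lemma 13(i) applies again, and the bound is $\Omega(kj\eta/L^2)$. Use the instance with the larger bound. ∎

**Theorem 15 (matching lower bound).** Assume (10). For every $\eta>0$ there is an $(m,\eta)$-clustered set for which every $\varepsilon$-coreset has $\Omega(m)$ points. If $\eta\ge\varepsilon^2L^{16}$, there is one for which every $\varepsilon$-coreset has
$$\Omega\big(m+\Phi/L^{35}\big)$$
points.

For comparison, Theorem 11 gives $O(m+\Phi L^7)$ points under (10).

*Proof.* The bound $\Omega(m)$ holds by Lemma 14. Let $\kappa=L^{16}$ and assume $\eta\ge\kappa\varepsilon^2$. If $\varepsilon^{-2}<\kappa$, then $\Phi\le kj\eta\kappa^2$ and Lemma 14 suffices. So assume $\varepsilon^{-2}\ge\kappa$.

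**Step 1: the points.** Let $A=\max(1,\lfloor\Gamma/\kappa\rfloor)$. Let $\gamma\ge0$ be the least integer with $G=2^\gamma\ge A\eta$, and let $D=\sqrt{G/\eta}$. Then
$$A\le D^2\le\max(2A,1/\eta)\le2/(\kappa\varepsilon^2).$$
Let $J=\lfloor j/(16L)\rfloor$. Let $B=2^\beta$ and $q=2^\nu$ be the largest powers of two with
$$B\le\frac k{8L},\qquad q\le\frac4{\kappa\varepsilon^2D^2}.\tag{11}$$
We have $\beta\le L$ and $\gamma,\nu\le2L$. Put
$$n_0=GJABq,\qquad\lambda=L^3n_0/\eta=L^3D^2JABq.$$
Then $n_0\le2^{O(L)}$. Since $A\ge\Gamma/(2\kappa)$, we also have
$$n_0\ge\frac{2\eta JAB}{\kappa\varepsilon^2}=\Omega(\Phi/L^{34}).\tag{12}$$

Let $\mathbb R^{d_0}$ be the orthogonal sum of the following parts:

- for each $l\in[J]$, a unit direction $f_l$ and a space $\mathcal E_l=\mathbb R\times\mathbb R^\beta\times\mathbb R^\nu$;
- unit directions $e_{i,a}$ for $i\in[\lceil J/A\rceil]$ and $a\in[A]$;
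- $j$ spare coordinates.

The directions $f_l$ and the spaces $\mathcal E_l$ have total dimension at most $4LJ\le j/4$. The set $X$ consists of the points
$$x_{l,a,b,r}=Df_l+De_{\lceil l/A\rceil,a}+(D,b,r)_l,\qquad l\in[J],\ a\in[A],\ b\in\{\pm1\}^\beta,\ r\in\{0,1\}^\nu,$$
where the last term lies in $\mathcal E_l$. Their squared norms are at most $\Lambda^2:=6LD^2$. Let $P$ be the grouped instance, with any weights in $[1,3]$ on its $n_0$ group points.

*The instance is $(m,\eta)$-clustered.* Setting $b=0$ and $r=0$ in the group points gives $GJA$ lines. Their cost on the groups is at most $9Ln_0\le\eta\lambda$. There are three cases.

- If $G=1$, the number of lines is $JA\le\max(j,(j+m)/\kappa)\le m/2$.
- If $G>1$ and $A>1$, then $2\le\Gamma\le2\sqrt{m/(j\eta)}$. The number of lines is at most $2j\eta A^2\le8m/\kappa^2\le m/2$.
- If $G>1$ and $A=1$, then $D^2<2$. The total weighted squared norm of the groups is at most $3(\gamma+1)\Lambda^2n_0\le108L^2n_0\le\eta\lambda$, so any one line suffices.

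In each case Lemma 13(i) applies.

*If $G>1$, then $X$ is thin.* Either $A=1$ or $1/\eta<A\le\Gamma/\kappa$. In the second case, $\Gamma\le kj+1/\eta$ gives $\Gamma\le2kj$, and so $A\le2kj/\kappa$. Divide the at most $J+A$ directions $e_{i,a}$ into batches of size at most $\lfloor j/4\rfloor$. Each batch, together with all the $f_l$ and $\mathcal E_l$, spans at most $j/2$ dimensions. These spans cover $X$, and at most $2+16k/\kappa\le k/(4L)$ batches are needed.

Thus Lemma 13(ii) applies. Every query that it produces has cost at most
$$2\lambda+3\Lambda^2JABq\le3\lambda.\tag{13}$$

**Step 2: the queries.** Let $s=(s_{l,a,b})$ be an array of signs. Fixing $b$ and $\lceil l/A\rceil$ gives a matrix indexed by $(l,a)$, with at most $A$ rows and $A$ columns. Call $s$ *admissible* if all these matrices have operator norm at most $L\sqrt A$.

Let $s$ be admissible, let $u\in\{0,1\}^\nu$, and let $\theta=L^{-3}$. Denote the component of $x$ in $\mathcal E_l$ by $x_l=(\alpha_l,y_l,z_l)$. For $b'\in\{\pm1\}^\beta$ and $t\in\{0,\dots,\nu\}$, define the quadratic form
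$$\begin{aligned}\Psi_{b',t}(x)={}&\frac14\sum_l\Big\langle f_l+\frac{\theta(-1)^t}{2D}\sum_as_{l,a,b'}\,e_{\lceil l/A\rceil,a},\ x\Big\rangle^2\\&+\sum_l\Big[\frac12\|x_l\|^2+\theta\alpha_l\Big(\langle b',y_l\rangle+2t\langle u,z_l\rangle-\frac{t^2\alpha_l}D\Big)\Big].\end{aligned}$$

The linear forms in the first line make up a matrix of norm at most $1+\theta L\sqrt A/(2D)\le2$. Each bracket in the second line lies in $[0,\|x_l\|^2]$, because $\theta(\sqrt\beta+2\nu^{3/2}+\nu^2)\le1/2$. The two lines use disjoint coordinates. Hence $\Psi_{b',t}(x)=\|Wx\|^2$ for a matrix $W$ with at most $j/4$ rows and $\|W\|\le1$.

The rows of $[\,W\mid(\mathrm{Id}-WW^T)^{1/2}\,]$, with the second block placed on spare coordinates, are orthonormal. Their span is at squared distance $\|x\|^2-\Psi_{b',t}(x)$ from each $x\in X$. These $B(\nu+1)\le k/2$ spans form a local query $\mathcal T_{u,s}$.

At $x=x_{l,a,b,r}$, up to a term that does not depend on $b'$, $t$ or $s$, the value $\Psi_{b',t}(x)$ equals
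$$\theta D\Big[\langle b,b'\rangle+2t\langle u,r\rangle-t^2+\tfrac14(-1)^ts_{l,a,b'}\Big].$$
The sum of the first three terms is an integer, uniquely maximized at $b'=b$ and $t=\langle u,r\rangle$. The last term is $\pm1/4$, so it cannot change the maximizer. Therefore, for a function $\phi_u$ that does not depend on $s$,
$$\mathrm{dist}^2(x_{l,a,b,r},\mathcal T_{u,s})=\phi_u(x_{l,a,b,r})-\frac{\theta D}4(-1)^{\langle u,r\rangle}s_{l,a,b}.\tag{14}$$

**Step 3: the weights.** Let $\sigma=(\sigma_{g,l,a,b,u})\in\{\pm1\}^{n_0}$. Give the copy of $x_{l,a,b,r}$ in group $g$ the weight
$$w_\sigma(g,l,a,b,r)=2+\frac1{L\sqrt q}\sum_{u\in\{0,1\}^\nu}(-1)^{\langle u,r\rangle}\sigma_{g,l,a,b,u}.$$
Call $\sigma$ *good* if all these weights lie in $[1,3]$ and every slice of $\sigma$ with fixed $(g,u)$ is admissible.

Choose $\sigma$ uniformly. By Hoeffding's inequality, a given weight leaves $[1,3]$ with probability at most $2e^{-L^2/2}$. By the same inequality on two $1/4$-nets of unit spheres, a given matrix has norm above $L\sqrt A$ with probability at most $81^Ae^{-L^2A/8}$. There are at most $2n_0\le2^{O(L)}$ conditions, so at least half of all arrays are good.

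A fixed array has inner product above $n_0/2$ with at most an $e^{-n_0/8}$ fraction of all arrays. Greedy selection thus yields a family $\mathcal G$ of at least $\frac12e^{n_0/8}$ good arrays with pairwise inner products at most $n_0/2$.

Let $\sigma\ne\sigma'$ belong to $\mathcal G$. By averaging, there is a pair $(g,u)$ whose slices $s$ of $\sigma$ and $s'$ of $\sigma'$ satisfy $\langle s,s-s'\rangle\ge JAB/2$. Put
$$\mathcal S_\pm=\mathcal S(g,\mathcal T_{u,\pm s}),\qquad\Delta_\pm=\mathrm{cost}(P,w_\sigma,\mathcal S_\pm)-\mathrm{cost}(P,w_{\sigma'},\mathcal S_\pm).$$
Then
$$\Delta_--\Delta_+=\frac{\theta D}2\cdot\frac{\sqrt q}L\,\langle s,s-s'\rangle\ge\frac\lambda{4L^7D\sqrt q}\ge\frac{L\varepsilon\lambda}8>16\varepsilon\lambda,\tag{15}$$
where the equality holds by (14) and the orthogonality of the functions $r\mapsto(-1)^{\langle u,r\rangle}$, and the second inequality holds by (11).

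**Step 4: counting coresets.** Suppose that for every $\sigma\in\mathcal G$, the instance $(P,w_\sigma)$ has an $\varepsilon$-coreset $(C,w')$ with at most $M$ points. Necessarily $M\ge1$.

The query made of the zero subspace has cost at most $3(\gamma+1)\Lambda^2n_0+2\lambda\le3G\lambda$. So $w'(p)\|p\|^2\le6G\lambda$ for every $p\in C$. Round each of these numbers down to a multiple of $\varepsilon\lambda/|P|$. This changes the cost of any query by at most $\varepsilon\lambda$. The point set $P$ does not depend on $\sigma$, and $G|P|/\varepsilon\le2^{O(L)}$. Hence there are only $2^{O(LM)}$ rounded coresets.

By (13), a rounded coreset has additive error at most $4\varepsilon\lambda$ on the queries $\mathcal S_\pm$. If two members of $\mathcal G$ shared a rounded coreset, we would have $|\Delta_\pm|\le8\varepsilon\lambda$, contrary to (15). Therefore $2^{O(LM)}\ge\frac12e^{n_0/8}$, and (12) gives $M=\Omega(\Phi/L^{35})$. Taking the harder of this instance and that of Lemma 14 completes the proof. ∎
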